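# Multipath Channels with Specular Components: Bounded and Logarithmic Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns discrete-time, non-coherent multipath channels whose path gains have nonzero means. The paths are independent and uniformly regular, the means $d_\ell$ are absolutely summable, and the $\ell$-th gain has variance $\rho^\ell$, where $0<\rho<1$. Koch and Lapidoth proved that for zero means capacity is bounded in the signal-to-noise ratio (SNR). Here capacity is shown to be bounded if, and only if, $\sum_\ell d_\ell\rho^{-\ell/2}z^\ell$ continues meromorphically to the unit disc and has a bounded weighted Nevanlinna characteristic. If $|d_\ell|^2\le r^\ell$ with $\rho<r<1$, then the upper limit of the ratio of capacity to $\log\mathrm{SNR}$ is at most $\frac12\big(1-\sqrt{\log r/\log\rho}\big)$. For $d_\ell=\pm r^{\ell/2}$ this value is attained unless the signs are eventually periodic, in which case capacity is bounded.

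## I. Introduction

At high SNR, the capacity of a non-coherent flat-fading channel of finite entropy rate grows like $\log\log\mathrm{SNR}$ [1]. A nonzero mean of the fading, or *specular component*, affects only the additive constant in this expansion.

With infinitely many paths, capacity need not grow at all. Koch and Lapidoth [2] showed that it is bounded if the ratios of successive path variances stay away from zero. They later showed that it is unbounded if the variances decay faster than exponentially, and that it is at most $\log\log\mathrm{SNR}+O(1)$ whenever the variances are summable [3]. Related results hold for channels that heat up [4] and for large networks [5]. In [2] and [3] all path gains have zero mean.

We ask how far the result of [2] extends when the means are arbitrary. For geometric variances we give a necessary and sufficient condition. The condition concerns the singularities of the transfer function of the means: finitely many poles leave capacity bounded, whereas one branch point inside a critical disc makes it unbounded. We then construct channels with geometric variances whose capacity grows *logarithmically* in the SNR, and we compute their pre-log. Thus neither the bounded-capacity theorem of [2] nor the double-logarithmic bound of [3] holds for general means.

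### A. Channel Model

The time-$k$ output for the complex inputs $x_1,\dots,x_k$ is

$$Y_k=\sum_{j=1}^k\Big(d_{k-j}+H_k^{(k-j)}\Big)x_j+Z_k. \tag{1}$$

The means $d_\ell$ are deterministic, with $\sum_\ell|d_\ell|<\infty$. The noise is IID $\mathcal{CN}(0,1)$. For each $\ell\ge0$, the process $\{H_k^{(\ell)}\}_k$ is stationary, of zero mean, variance $\alpha_\ell$, and differential entropy rate $h_\ell$. It need not be Gaussian. These processes, the noise, and the input are mutually independent. Transmitter and receiver know the channel law, including the means, but not the realizations.

We assume that $\sup_\ell\alpha_\ell<\infty$ and that the paths are *uniformly regular*:

$$\kappa\triangleq\sup_{\ell:\,\alpha_\ell>0}\big(\log(\pi e\alpha_\ell)-h_\ell\big)<\infty. \tag{2}$$

Logarithms are natural. Memoryless circularly-symmetric Gaussian fading has $\kappa=0$.

Condition (2) is what the bounds in [2] and [3] use. The condition printed there is $\inf h_\ell>-\infty$, which taken literally excludes $\alpha_\ell=\rho^\ell$, because $h_\ell\le\log(\pi e\alpha_\ell)$.

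### B. Channel Capacity

Since the noise has unit variance, the SNR equals the allowed power $P$. Following [2], we let

$$C(P)\triangleq\liminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),$$

with the supremum over inputs satisfying $\sum_{k=1}^n\mathsf E|X_k|^2\le nP$. Our results concern this quantity, and no coding theorem is asserted.

### C. Main Result

Let $D(z)=\sum_\ell d_\ell z^\ell$. For $0<\rho<1$ put

$$c(z)=\sum_\ell c_\ell z^\ell\triangleq D(z/\sqrt\rho).$$

Write $\langle\cdot\rangle$ for the average over $\phi\in[0,2\pi)$. If $c$ continues meromorphically to the open unit disc, with poles $z_i$ listed with multiplicity, define

$$\Phi(\rho)\triangleq\sup_{\sqrt\rho\le t<1}\bigg\{\sum_i\log^+\frac{t^2}{|z_i|^2}+\Big\langle\log^+\big((1-t^2)|c(te^{\mathrm i\phi})|^2\big)\Big\rangle\bigg\}. \tag{3}$$

Otherwise put $\Phi(\rho)=\infty$. The expression in braces is twice the Nevanlinna characteristic of $\sqrt{1-t^2}\,c$ at radius $t$.

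Below, $K,K_1,K_2,\dots$ denote finite constants that depend only on $\rho$, $\{\alpha_\ell\}$, and $\kappa$.

**Theorem 1.** *For the channel (1)–(2) and $0<\rho<1$, the following hold.*

*(i) If, for some $\ell_0$,*

$$\alpha_{\ell_0}>0\quad\text{and}\quad\alpha_{\ell+1}\ge\rho\,\alpha_\ell,\qquad\ell\ge\ell_0, \tag{4}$$

*then $\sup_PC(P)\le33\,\Phi(\rho)+K$.*

*(ii) If $\alpha_\ell\le M\rho^\ell$ for all $\ell$, then $\sup_PC(P)\ge\Phi(\rho)-\log(1+M)$.*

*In particular, for $\alpha_\ell=\rho^\ell$, capacity is bounded if, and only if, $\Phi(\rho)<\infty$.*

Let $R\in[1,\infty]$ be the radius of the largest disc about the origin to which $D$ continues meromorphically. As in [2], we set $0/0=0$ and $x/0=\infty$ for $x>0$.

**Corollary 1.** *For the channel (1)–(2),*

$$\liminf_{\ell\to\infty}\frac{\alpha_{\ell+1}}{\alpha_\ell}>\frac1{R^2}\ \Longrightarrow\ \sup_PC(P)<\infty,$$

$$\limsup_{\ell\to\infty}\alpha_\ell^{1/\ell}<\frac1{R^2}\ \Longrightarrow\ \sup_PC(P)=\infty.$$

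*Proof.* Choose $\rho$ strictly between the two sides of the hypothesis. In the first case $c$ is meromorphic beyond the closed unit disc, so $\Phi(\rho)<\infty$. In the second case $R\sqrt\rho<1$, so $\Phi(\rho)=\infty$. ∎

For zero means $R=\infty$, and the first implication is the main theorem of [2].

We give three examples with $\alpha_\ell=\rho^\ell$.

1. If the Rice factors $|d_\ell|^2/\alpha_\ell$ have bounded Cesàro means, then $\Phi(\rho)<\infty$ by Parseval's identity and Jensen's inequality.
2. Let $\rho<r<1$. For $d_\ell=r^{\ell/2}$ the Rice factors grow exponentially, yet capacity is bounded because $D$ is rational. For the *smaller* means $d_\ell=r^{\ell/2}/(\ell+1)$ it is unbounded, because $D$ has a branch point at $r^{-1/2}$.
3. Both behaviors occur when $\rho R^2=1$: capacity is bounded for $c(z)=e^{1/(1-z)}$ and unbounded for $c(z)=e^{1/(1-z)^2}$.

Section II proves Theorem 1. Section III determines how fast capacity can grow when the means decay geometrically.

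## II. Proof of Theorem 1

For a power series $F=\sum F_\ell z^\ell$, let $\mathsf T_n(F)$ be the lower-triangular $n\times n$ matrix with entries $F_{k-j}$. With $\mathsf T=\mathsf T_n(D)$, the channel reads $\mathbf Y=\mathsf T\mathbf X+\mathbf W$, where $\mathbf W$ collects the zero-mean fading terms and the noise.

Given $p_j\ge0$, $\omega_k>0$, and sets $\mathcal I,\mathcal J\subseteq\{1,\dots,n\}$ of equal size, define

$$\Delta(\mathcal I,\mathcal J)\triangleq|\det\mathsf T_{\mathcal I,\mathcal J}|^2\,\frac{\prod_{j\in\mathcal J}p_j}{\prod_{k\in\mathcal I}\omega_k}.$$

Here $\mathcal I$ indexes rows, $\mathcal J$ indexes columns, and $\Delta(\emptyset,\emptyset)=1$. The Cauchy–Binet formula gives

$$\frac{\det\big(\operatorname{diag}(\omega)+\mathsf T\operatorname{diag}(p)\mathsf T^*\big)}{\prod_k\omega_k}=\sum_{\mathcal I,\mathcal J}\Delta(\mathcal I,\mathcal J). \tag{5}$$

### A. Two Bounds on Mutual Information

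**Lemma 1.** *Assume (4). For every admissible input there are random $p_k\ge0$ and $\omega_k\ge1$, with $\omega_0=1$, such that*

$$\omega_k\ge\rho\,\omega_{k-1}+p_k,\qquad\sum_{k=1}^n\mathsf E\omega_k\le n\Big(1+P\sum_\ell\alpha_\ell\Big), \tag{6}$$

*and*

$$I(\mathbf X;\mathbf Y)\le\mathsf E\Big[\log\max_{\mathcal I,\mathcal J}\Delta(\mathcal I,\mathcal J)\Big]+K_1n+o(n).$$

*For fixed $P$, the term $o(n)$ is uniform in the input and in the means.*

*Proof.* Let

$$v_k=1+\sum_{j\le k}\alpha_{k-j}|X_j|^2,\qquad w_k=1+\sum_{j\le k}\alpha_{k-j+\ell_0}|X_j|^2.$$

Then $v_{k+\ell_0}\ge w_k$ for $k\le n-\ell_0$. By (4), $w_k\ge\rho w_{k-1}+\alpha_{\ell_0}|X_k|^2$ and $v_k\le K_2w_k$. Also,

$$0\le\mathsf E\log w_k\le\log\big(1+nP\sup\nolimits_\ell\alpha_\ell\big)=o(n).$$

The means shift $\mathbf Y$ by a function of $\mathbf X$. The entropy-power bound of [2] (also [3, Eq. (46)]) therefore applies unchanged:

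$$h(Y_k|\mathbf X,Y_1^{k-1})\ge\mathsf E\log(\pi ev_k)-\kappa.$$

Summing over $k$ yields

$$h(\mathbf Y|\mathbf X)\ge\sum_{k=1}^n\mathsf E\log(\pi ew_k)-n\kappa-o(n). \tag{7}$$

Put $V_k=\lfloor\log w_k\rfloor$ and $a=\log(1/\rho)$. The integers $V_k-V_{k-1}+\lceil a\rceil$ are nonnegative, and their means sum to $n\lceil a\rceil+o(n)$. A nonnegative integer-valued random variable of mean $\mu$ has entropy at most $1+\log(1+\mu)$. By concavity,

$$H(\mathbf V)\le n\big(1+\log(2+a)\big)+o(n). \tag{8}$$

Choose $p_j=\alpha_{\ell_0}\mathsf E\big[|X_j|^2\,\big|\,\mathbf V\big]$ and $\omega_k=\mathsf E[w_k|\mathbf V]$. Then (6) holds, and $\omega_k\le e\,w_k$. Conditional on $\mathbf V$, we can write $\mathbf Y=\mathsf A\boldsymbol\xi$ with

$$\mathsf A=\big[\mathsf T\operatorname{diag}(\sqrt p),\ \operatorname{diag}(\sqrt\omega)\big],\qquad\mathsf E\big[\|\boldsymbol\xi\|^2\,\big|\,\mathbf V\big]\le n(K_2+1/\alpha_{\ell_0}).$$

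The matrix $(\mathsf A\mathsf A^*)^{-1/2}\mathsf A$ has orthonormal rows, so the Gaussian bound on entropy gives

$$h(\mathbf Y|\mathbf V)\le\mathsf E\log\det(\mathsf A\mathsf A^*)+n\log\big(\pi e(K_2+1/\alpha_{\ell_0})\big). \tag{9}$$

Insert (7)–(9) into $I(\mathbf X;\mathbf Y)\le H(\mathbf V)+h(\mathbf Y|\mathbf V)-h(\mathbf Y|\mathbf X)$. The lemma follows from (5), whose sum has at most $4^n$ terms. ∎

The second bound uses the linear-estimation argument of Médard [6].

**Lemma 2.** *Extend $p_1,\dots,p_N\in(0,P]$ periodically to all integers, and let $\omega_k\ge1+\sum_{\ell\ge0}\alpha_\ell p_{k-\ell}$ for $1\le k\le N$. Then independent inputs $X_j\sim\mathcal{CN}(0,p_j)$ give*

$$I(X_1^n;Y_1^n)\ge\Big\lfloor\frac nN\Big\rfloor\log\sum_{\mathcal I,\mathcal J\subseteq\{1,\dots,N\}}\Delta(\mathcal I,\mathcal J).$$

*Proof.* Extend $\omega$ periodically. The $W_k$ are uncorrelated with each other and with $\mathbf X$, and $\mathsf E|W_k|^2\le\omega_k$. Bound $h(\mathbf X|\mathbf Y)$ by the entropy of a Gaussian vector whose covariance is the error covariance of the best linear estimator. This shows that $I(\mathbf X;\mathbf Y)$ is at least the logarithm of (5).

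In that sum, keep only the pairs for which $\mathcal I$ and $\mathcal J$ have equally many elements in each complete period and none elsewhere. The corresponding submatrices are block triangular, so the retained sum factors over the periods. ∎

### B. Proof of Part (ii)

Fix $\sqrt\rho\le t<1$ and $N$. Take $p_j=P(\rho/t^2)^j$ for $1\le j\le N$, with $P$ so large that $p_N\ge1$. The periodic extension satisfies $p_{k-\ell}\le p_k(t^2/\rho)^\ell$. We may thus take $\omega_k=p_k/\gamma^2$, where $\gamma^2=(1-t^2)/(1+M)$. Lemma 2 and (5) give

$$\sup_PC(P)\ge\frac1N\log\det\big(\mathsf I+\mathsf T_N(F)^*\mathsf T_N(F)\big),\qquad F(z)\triangleq\gamma\,c(tz). \tag{10}$$

Suppose first that $R\sqrt\rho<1$, and choose $t>R\sqrt\rho$. Hadamard's theorem [7] states that

$$\limsup_{\ell\to\infty}\big|\det(c_{\ell+i+j})_{i,j=0}^{m-1}\big|^{1/\ell}=\frac1{R_0R_1\cdots R_{m-1}},$$

where $R_i$ is the radius of the largest disc about the origin in which $c$ is meromorphic with at most $i$ poles. Here $R_i\le R\sqrt\rho$.

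For $N=\ell+2m-1$, the lower-left $m\times m$ minor of $\mathsf T_N(F)$ equals this Hankel determinant times $\pm\gamma^mt^{m(\ell+m-1)}$. The determinant in (10) is at least the squared modulus of any minor. Letting $\ell\to\infty$, we obtain

$$\sup_PC(P)\ge2m\log\frac{t}{R\sqrt\rho}.$$

Since $m$ is arbitrary, capacity is unbounded.

Suppose next that $c$ is meromorphic in the unit disc. Write $F=G/Q$, where $Q$ is the polynomial with $Q(0)=1$ whose zeros are the poles of $F$ in the closed disc. Then $G$ is holomorphic near that disc and shares no zero with $Q$. Since $\det\mathsf T_N(Q)=1$, the determinant in (10) equals that of

$$\mathsf S_N=\mathsf T_N(Q)^*\mathsf T_N(Q)+\mathsf T_N(G)^*\mathsf T_N(G).$$

Let $\chi_2$ be a polynomial interpolating $1/G$ at the zeros of $Q$, with multiplicity, and let $\chi_1=(1-\chi_2G)/Q$. Then

$$\mathsf T_N(\chi_1)\mathsf T_N(Q)+\mathsf T_N(\chi_2)\mathsf T_N(G)=\mathsf I.$$

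Both $\chi_1$ and $\chi_2$ are bounded and holomorphic on the disc. Hence the eigenvalues of $\mathsf S_N$ are bounded away from zero, uniformly in $N$.

The Hermitian Toeplitz matrix with symbol $|Q|^2+|G|^2$ exceeds $\mathsf S_N$ by a positive semidefinite matrix of trace at most $\sum_\ell\ell(|Q_\ell|^2+|G_\ell|^2)<\infty$. The two log-determinants therefore differ by $O(1)$. Szegő's limit theorem for positive continuous symbols [8], followed by Jensen's formula, gives

$$\lim_{N\to\infty}\frac1N\log\det\mathsf S_N=\big\langle\log(|Q|^2+|G|^2)\big\rangle=\sum_i\log^+\frac{t^2}{|z_i|^2}+\big\langle\log(1+|F|^2)\big\rangle,$$

with the functions evaluated at $e^{\mathrm i\phi}$. (A similar pole term occurs in the rate-distortion function of unstable autoregressive sources [9], [10].) The right-hand side is at least the expression in braces in (3) minus $\log(1+M)$. Taking the supremum over $t$ proves Part (ii).

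### C. Proof of Part (i)

Assume $\Phi=\Phi(\rho)<\infty$. By Lemma 1, it suffices to show that the first inequality in (6) implies

$$\log\Delta(\mathcal I,\mathcal J)\le n(33\,\Phi+K_3). \tag{11}$$

We first eliminate the powers. We then apply to the outputs a time-varying causal filter that suppresses the specular part, and finally we bound the total cost of this filter.

*1) Eliminating the powers.* Fix $\mathcal I,\mathcal J$ with $\Delta=\Delta(\mathcal I,\mathcal J)>0$, and let

$$m_x=|\mathcal J\cap[1,x]|-|\mathcal I\cap[1,x]|,\qquad\mu_x=1+m_x,\qquad0\le x\le n.$$

Since $\mathsf T$ is lower triangular, $m_x\ge0$. Moreover, $m_0=m_n=0$ and $|m_x-m_{x-1}|\le1$.

Put $\nu_x=\rho^{-x}\omega_x$ and $\lambda_x=1-\nu_{x-1}/\nu_x$. By (6), $0\le\lambda_x<1$ and $\rho^{-x}p_x\le\lambda_x\nu_x$. With $\Gamma=\mathsf T_n(c)$, summation by parts in the exponents gives

$$\Delta\le|\det\Gamma_{\mathcal I,\mathcal J}|^2\prod_{j\in\mathcal J}\lambda_j\prod_{x=1}^n(1-\lambda_x)^{m_{x-1}}\le\frac{|\det\Gamma_{\mathcal I,\mathcal J}|^2}{\prod_{j\in\mathcal J}\mu_{j-1}}=\frac{|\det\Gamma_{\mathcal I,\mathcal J}|^2}{\prod_{k\in\mathcal I}\mu_k}. \tag{12}$$

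The second inequality uses $\lambda(1-\lambda)^m\le1/(1+m)$. The equality holds because the sequence $\mu$ steps from $y$ to $y+1$ as often as from $y+1$ to $y$, and because $\mu_{x-1}=\mu_x$ for $x\in\mathcal I\cap\mathcal J$.

For $0\le\ell\le k$ define

$$s_k(\ell)=\sum_{x=k-\ell+1}^k\frac1{\mu_x}.$$

Since $\log(\mu_{x-1}/\mu_x)\le1/\mu_x$, we have

$$\mu_{k-\ell}\le\mu_ke^{s_k(\ell)}. \tag{13}$$

Let $E_x=e^{5s_x(x)}$. Then

$$\frac{\prod_{k\in\mathcal I}E_k}{\prod_{j\in\mathcal J}E_j}=\exp\Big(5\sum_{x=1}^n\frac{m_{x-1}}{\mu_x}\Big)\le e^{5n}.$$

Combining this with (12), and using (5) with $\Gamma$, $E$, and $\mu E$ in place of $\mathsf T$, $p$, and $\omega$, we get

$$\Delta\le e^{5n}\,\frac{\det\big(\operatorname{diag}(\mu E)+\Gamma\operatorname{diag}(E)\Gamma^*\big)}{\prod_{k=1}^n\mu_kE_k}. \tag{14}$$

Let $g_1,\dots,g_n$ be holomorphic in the unit disc, with $|g_k|\le1$ and $g_k(0)\ne0$. Denote the Taylor coefficients of $g_k$ by $g_{k,\ell}$ and those of $g_kc$ by $f_{k,\ell}$. Let $\mathsf G$ be the lower-triangular matrix with entries $g_{k,k-j}$.

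Multiply the matrix in (14) by $\mathsf G$ on the left and by $\mathsf G^*$ on the right, and apply Hadamard's inequality. By (13) and $\sum_\ell|g_{k,\ell}|^2\le1$,

$$\Delta\le e^{5n}\prod_{k=1}^n\frac1{|g_k(0)|^2}\bigg(1+\frac1{\mu_k}\sum_{\ell=0}^{k-1}|f_{k,\ell}|^2e^{-5s_k(\ell)}\bigg). \tag{15}$$

*2) Choosing the filters.* For an integer $q\ge0$, let $\ell_k(q)$ be the least $\ell\in\{1,\dots,k\}$ with $s_k(\ell)\le2^{-q}\ell$, and put $\sigma_k(q)=s_k(\ell_k(q))$. If there is no such $\ell$, set both to $\infty$. Both are nondecreasing in $q$ and infinite for large $q$. For $q_k=\lfloor\log_2\mu_k\rfloor$ we have $\ell_k(q_k)=1$.

When $\ell_k(q)$ is finite, its minimality gives

$$\ell_k(q)-1\le2^q\sigma_k(q)\le\ell_k(q). \tag{16}$$

Furthermore, some $x$ with $k-\ell_k(q)<x\le k$ has $\mu_x\ge2^q$. By (13), and because $\mu$ changes by at most one per step,

$$2^q\le\mu_ke^{\sigma_k(q)}\qquad\text{and}\qquad2^q\le\mu_k+\ell_k(q). \tag{17}$$

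Letting $t\uparrow1$ in (3) shows that $\sum_i\log|z_i|^{-2}\le\Phi$. The Blaschke product $B$ with zeros $z_i$ therefore exists, with $|B|\le1$ and $\log|B(0)|^{-2}\le\Phi$. The function $f=Bc$ is holomorphic in the unit disc. Define

$$t_q=\exp(-2^{-q-1}),\qquad\theta_k(q)=q\log2+\sigma_k(q),$$

$$A_q(\theta)=\Big\langle\big(\log|f(t_{q+1}e^{\mathrm i\phi})|^2-\theta\big)^+\Big\rangle,\qquad A_q(\infty)=0.$$

The function $(\log|f|^2-\theta)^+$ is subharmonic, so its circular means are nondecreasing in the radius. In particular, $A_q(\theta)$ is nondecreasing in $q$. Comparing with the radius $t=\max\{t_{q+1},\sqrt\rho\}$, for which $1-t^2\ge(1-\rho)2^{-q-2}$, we also obtain

$$A_q(q\log2)\le A^*\triangleq\Phi+\log\frac4{1-\rho}. \tag{18}$$

Fix $k$. For $q\ge q_k$ let $F_q=(\log|f|^2-\theta_k(q))^+$ and

$$\delta_q(\phi)=(F_q-F_{q+1})(t_{q+1}e^{\mathrm i\phi})\ge0.$$

Let $U_q$ be four times the Poisson integral, in the unit disc, of the finite sum $\sum_{q'\ge q}\delta_{q'}$. We claim that

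$$F_q(z)\le U_q(z),\qquad|z|\le t_q. \tag{19}$$

This is trivial for large $q$. Suppose it holds for $q+1$. The subharmonic function $F_q-U_{q+1}$ is then at most $\delta_q$ on the circle of radius $t_{q+1}$. Inside that circle it is thus at most the Poisson integral of $\delta_q$ evaluated at $\zeta=z/t_{q+1}$.

If $|z|\le t_q=t_{q+1}^2$, then $|\zeta-z|\le1-t_{q+1}\le|e^{\mathrm i\phi}-\zeta|$. Consequently,

$$\frac{1-|\zeta|^2}{|e^{\mathrm i\phi}-\zeta|^2}\le4\,\frac{1-|z|^2}{|e^{\mathrm i\phi}-z|^2},$$

and (19) follows by downward induction.

Choose $g_k=B\exp\big(-(U_{q_k}+\mathrm i\tilde U)/2\big)$, where $\tilde U$ is a harmonic conjugate of $U_{q_k}$. Then $|g_k|\le1$ and

$$\log\frac1{|g_k(0)|^2}\le\Phi+4\sum_{q\ge q_k}\Big(A_q(\theta_k(q))-A_q(\theta_k(q+1))\Big). \tag{20}$$

By (19), $|g_kc|^2\le e^{\theta_k(q)}$ on $|z|\le t_q$ for every $q\ge q_k$. Parseval's identity gives

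$$\sum_\ell|f_{k,\ell}|^2e^{-2^{-q}\ell}\le2^qe^{\sigma_k(q)}.$$

For $\ell_k(q)\le\ell<\ell_k(q+1)$ we have $s_k(\ell)>2^{-q-1}\ell$ and $s_k(\ell)\ge\sigma_k(q)$, so $5s_k(\ell)\ge2^{-q}\ell+3\sigma_k(q)$. By (17), these $\ell$ contribute at most

$$2^qe^{-2\sigma_k(q)}\le2^{-q}\mu_k^2$$

to the sum in (15). Summing over $q\ge q_k$ gives at most $4\mu_k$. The term $\ell=0$ is at most $2^{q_k}e^{\sigma_k(q_k)}\le e\mu_k$. Each parenthesized factor in (15) is therefore at most $8$.

*3) The total cost.* It remains to sum (20) over $k$. A single filter may involve many scales $q$. The next lemma implies that the cost is nevertheless bounded on average.

**Lemma 3.** *Let $\eta_0,\eta_1,\dots$ be real numbers with $\eta_{q+1}\ge\eta_q-1$. Call $q\ge q_k$ a hit of $k$ if*

$$\sigma_k(q)\le\eta_q<\sigma_k(q+1)+1.$$

*Then $k=1,\dots,n$ have at most $8n$ hits in total.*

*Proof.* Put $\Lambda_q=2^q(\eta_q^++4)$, so that $\Lambda_{q+1}\ge\frac32\Lambda_q$. If $k$ has a hit, let $q^*$ be its largest hit and put $L_k=\ell_k(q^*)$. Otherwise put $L_k=1$. Let $\pi_k$ be the least $q\ge0$ with $\Lambda_q\ge L_k$.

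In the first case (16) gives $L_k\le\Lambda_{q^*}$, so $\pi_k\le q^*$. In the second case $\pi_k=0$. In both cases

$$2^{\pi_k}s_k(L_k)\le L_k. \tag{21}$$

Suppose that $q\le q^*-4$ is a hit of $k$. Since $\mu_k<2^{q+1}$, (17) gives $L_k\ge14\cdot2^q$. By (16), $\eta_q<1+\sigma_k(q^*)\le1+2^{-q^*}L_k$. Hence

$$\Lambda_q<5\cdot2^q+L_k/16<L_k,$$

so $q<\pi_k$. The number of hits of $k$ is therefore at most

$$4+(\pi_k-q_k)^+\le4+2^{\pi_k-q_k-1}\le4+2^{\pi_k}/\mu_k.$$

It remains to show that $\sum_k2^{\pi_k}/\mu_k\le4n$. Start at $k_1=n$. Let $k_{i+1}$ be the largest $k<k_i$ for which $k=k_i-L_{k_i}$ or $\pi_k>\pi_{k_i}$, and stop on reaching $0$. By (21),

$$\sum_{k_{i+1}<k\le k_i}\frac{2^{\pi_k}}{\mu_k}\le L_{k_i}.$$

Call step $i$ *full* if $k_{i+1}=k_i-L_{k_i}$. The last step is full, and the values $L_{k_i}$ of the full steps sum to at most $n$.

Cut the sequence of steps after each full step. Within each resulting run, $\pi_{k_i}$ strictly increases. If the run ends with the values $\pi$ and $L$, then its earlier steps, if any, have values $L_{k_i}$ summing to at most

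$$\sum_{q<\pi}\Lambda_q\le3\Lambda_{\pi-1}<3L.$$

Thus $\sum_iL_{k_i}\le4n$. ∎

If $f\equiv0$, the sum in (20) vanishes. Otherwise each $A_q$ is continuous and nonincreasing, with limit $\infty$ at $-\infty$ and limit $0$ at $+\infty$. For $y>0$ let $\vartheta_q(y)$ be the largest $\theta$ with $A_q(\theta)\ge y$. This is nondecreasing in $q$.

By (18), the $q$-th summand in (20) is the Lebesgue measure of

$$\big\{y\in(0,A^*]:\ \theta_k(q)\le\vartheta_q(y)<\theta_k(q+1)\big\}.$$

For fixed $y$, apply Lemma 3 with $\eta_q=\vartheta_q(y)-q\log2$. It shows that $y$ belongs to this set for at most $8n$ pairs $(k,q)$. Integrating over $y$ and returning to (15), we obtain

$$\log\Delta\le n\,(5+\log8+\Phi+32A^*).$$

This is (11), and the proof of Theorem 1 is complete. ∎

## III. Multipath Channels of Positive Pre-Log

We now ask how fast capacity can grow when the condition of Theorem 1 fails. For $0<\rho<r<1$ define

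$$\Pi(r)\triangleq\frac12\left(1-\sqrt{\frac{\log r}{\log\rho}}\right).$$

**Theorem 2.** *In the channel (1)–(2), let $\alpha_\ell=\rho^\ell$, and let $\rho<r<1$.*

*(i) If $|d_\ell|^2\le r^\ell$ for all $\ell$, then*

$$\limsup_{P\to\infty}\frac{C(P)}{\log P}\le\Pi(r). \tag{22}$$

*(ii) Let $d_\ell=\epsilon_\ell r^{\ell/2}$ with $\epsilon_\ell\in\{-1,0,1\}$. If $\{\epsilon_\ell\}$ is eventually periodic, then capacity is bounded. Otherwise (22) holds with equality.*

*(iii) If $d_\ell=r^{\ell/2}$ for $\ell=1,2,4,8,\dots$ and $d_\ell=0$ otherwise, then $C(P)/\log P\to\Pi(r)$.*

*Proof.* Write $S=\log P>0$, $a=\log(1/\rho)$, and $b=\log(1/r)$, so that $0<b<a$.

*Upper bound.* We show that if $\mathcal E\triangleq\sum_\ell|d_\ell|^2r^{-\ell}$ is finite, then

$$I(X_1^n;Y_1^n)\le n\big(\Pi(r)S+\log^+\mathcal E+K_4\big)+o(n), \tag{23}$$

with $o(n)$ uniform in the input and in the means. Part (i) follows by using (23) with $r'\in(r,1)$ in place of $r$ and letting $r'\downarrow r$.

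Apply Lemma 1 and fix a pair with $\Delta(\mathcal I,\mathcal J)>0$. Put $\tau_x=\mathbf 1_{\mathcal J}(x)-\mathbf 1_{\mathcal I}(x)$. This sequence has nonnegative partial sums and total zero. Put $u_x=\min\{\log\omega_x,S\}$, so that $0\le u_x\le S$ and $u_x\ge u_{x-1}-a$.

Hadamard's inequality for the matrix $(d_{k-j}r^{-(k-j)/2})$, together with $p_j\le\omega_j$ and $\log\omega_x\le u_x+\omega_x/P$, gives

$$\log\Delta(\mathcal I,\mathcal J)\le\sum_{x=1}^n\tau_x(u_x+bx)+n\log^+\mathcal E+\sum_{x=1}^n\frac{\omega_x}P. \tag{24}$$

By (6), the last sum has expectation at most $n\big(1+1/(1-\rho)\big)$.

To bound the first sum, let

$$\psi(y)=\min\{S,ay\}-by,\qquad y^*=\frac S{\sqrt{ab}},\qquad\Theta(\ell)=\frac12\int_0^\ell\psi(\min\{y,y^*\})\,dy.$$

Direct integration gives

$$\frac{\Theta(\ell)}\ell=\begin{cases}(a-b)\ell/4,&0<\ell\le S/a,\\[2pt] S/2-S^2/(4a\ell)-b\ell/4,&S/a\le\ell\le y^*,\\[2pt] \Pi(r)S,&\ell\ge y^*.\end{cases}$$

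This ratio is nondecreasing. Hence $\Theta$ is superadditive and $\Theta(n)\le n\Pi(r)S$.

Consider any interval of $\ell$ integers on which $\tau$ has nonnegative partial sums and total zero. We claim that the sum of $\tau_x(u_x+bx)$ over it is at most $\Theta(\ell)+a\ell$. This is clear for $\ell\le1$, and we proceed by induction.

If a proper nonempty initial sum of $\tau$ vanishes, split the interval there and use superadditivity. Otherwise $\tau$ begins with $+1$ and ends with $-1$, and the $\ell-2$ interior points form an interval of the same kind. The two endpoints contribute at most

$$\psi(\ell-1)\le\psi(\min\{\ell-1,y^*\})\le\Theta(\ell)-\Theta(\ell-2)+a,$$

because $\psi$ decreases beyond $y^*$ and is $a$-Lipschitz. This proves the claim. Using it with $\ell=n$ in (24) yields (23).

*Lower bound.* Apply Lemma 2 with $N=2m$ and $p_x=e^{u_x}$, where now

$$u_x=\min\big\{S,\ (S/2-a(x-m))^+\big\},\qquad1\le x\le2m.$$

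The periodic extension satisfies $\rho^\ell p_{k-\ell}\le\min\{P\rho^\ell,p_k\}$ and $p_k\ge1$. We may therefore take $\omega_k=K_5(1+S)p_k$.

Keep only the term with $\mathcal J=\{1,\dots,m\}$ and $\mathcal I=\{m+1,\dots,2m\}$. We have

$$\sum_{j\in\mathcal J}u_j-\sum_{k\in\mathcal I}u_k\ge\sum_{i=0}^{m-1}\min\{S,2ai\}\ge mS-\frac{S^2}{4a}-S.$$

Put $\mathcal H_m=r^{-m^2/2}\det(d_{m+i-j})_{i,j=1}^m$. If $|m-S/(2\sqrt{ab})|\le1$, then as $S\to\infty$,

$$\begin{aligned}\frac{\log\Delta(\mathcal I,\mathcal J)}{2m}&\ge\frac S2-\frac{S^2}{8am}-\frac{bm}2+\frac{\log|\mathcal H_m|^2}{2m}-O(\log S)\\&=\Pi(r)S+\frac{\log|\mathcal H_m|^2}{2m}-O(\log S).\end{aligned} \tag{25}$$

In Part (ii), reversing the columns shows that $\mathcal H_m=\pm\det(\epsilon_{1+i+j})_{i,j=0}^{m-1}$, which is an integer. Kronecker's theorem [11, Ch. I] states that these determinants vanish for all large $m$ if, and only if, $\sum_\ell\epsilon_{\ell+1}z^\ell$ is rational. A sequence that takes finitely many values and eventually obeys a linear recurrence is eventually periodic.

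So if $\{\epsilon_\ell\}$ is not eventually periodic, then $|\mathcal H_m|\ge1$ for infinitely many $m$. Taking $S=2m\sqrt{ab}$ along these $m$ gives equality in (22). If $\{\epsilon_\ell\}$ is eventually periodic, then $D$ is rational, and Corollary 1 shows that capacity is bounded.

For Part (iii), recall that the Catalan number $\mathrm{Cat}_i$ is odd exactly when $i+1$ is a power of two. Moreover, $\det(\mathrm{Cat}_{i+j})_{i,j=0}^{m-1}=1$ for every $m$ [12]. Hence every $\mathcal H_m$ is odd, and (25) gives $C(P)\ge\Pi(r)S-O(\log S)$ for all large $S$. ∎

The same construction shows that, even for zero means, the uniformity in (2) cannot be replaced by finiteness of each entropy rate.

**Corollary 2.** *Let $0<\rho<r<1$, and let the $\ell$-th path gain be $G_\ell+H_k^{(\ell)}$, where all the variables $G_\ell\sim\mathcal{CN}(0,r^\ell)$ and $H_k^{(\ell)}\sim\mathcal{CN}(0,\rho^\ell)$ are independent and unknown to both terminals. Then $C(P)/\log P\to\Pi(r)$.*

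These gains are independent, stationary, zero-mean Gaussian processes of finite entropy rate, and the ratios of their variances tend to $r$. They are not ergodic, and they violate (2).

*Proof.* With $\mathbf G=\{G_\ell\}$,

$$0\le I(\mathbf X;\mathbf Y|\mathbf G)-I(\mathbf X;\mathbf Y)\le I(\mathbf G;\mathbf Y|\mathbf X)\le\sum_{\ell\ge0}\log(1+nPr^\ell)=o(n).$$

The last inequality follows by conditioning additionally on all $H_k^{(\ell)}$ and applying Hadamard's and Jensen's inequalities. Given $\mathbf G$, the channel is (1) with $d_\ell=G_\ell$.

For the upper bound, average (23) over $\mathbf G$ with $r'\in(r,1)$ in place of $r$. Then $\mathsf E[\mathcal E]<\infty$, and we let $r'\downarrow r$.

For the lower bound, note that $\det(G_{m+i-j})_{i,j=1}^m$ is a monic polynomial of degree $m$ in $G_m$. By circular symmetry, for every complex $z$,

$$\mathsf E\log|G_m-z|^2\ge\mathsf E\log|G_m|^2\ge m\log r-1.$$

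Factoring the polynomial gives $\mathsf E\log|\mathcal H_m|^2\ge-m$. Averaging Lemma 2 and (25) over $\mathbf G$ completes the proof. ∎

## References

[1] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, pp. 2426–2467, 2003.

[2] T. Koch and A. Lapidoth, "Multipath channels of bounded capacity," in *Proc. IEEE Inf. Theory Workshop*, Porto, 2008; arXiv:0711.3152.

[3] T. Koch and A. Lapidoth, "On multipath fading channels at high SNR," *IEEE Trans. Inf. Theory*, vol. 56, no. 12, pp. 5945–5957, 2010. Equation numbers refer to arXiv:0901.0521.

[4] T. Koch, A. Lapidoth, and P. P. Sotiriadis, "Channels that heat up," *IEEE Trans. Inf. Theory*, vol. 55, 2009; arXiv:0805.4583.

[5] G. Villacrés and T. Koch, "Wireless networks of bounded capacity," arXiv:1507.00131.

[6] M. Médard, "The effect upon channel capacity in wireless communications of perfect and imperfect knowledge of the channel," *IEEE Trans. Inf. Theory*, vol. 46, no. 3, pp. 933–946, 2000.

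[7] J. Hadamard, "Essai sur l'étude des fonctions données par leur développement de Taylor," *J. Math. Pures Appl.* (4), vol. 8, pp. 101–186, 1892.

[8] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Univ. of California Press, 1958.

[9] R. M. Gray, "Information rates of autoregressive processes," *IEEE Trans. Inf. Theory*, vol. 16, no. 4, pp. 412–421, 1970.

[10] T. Hashimoto and S. Arimoto, "On the rate-distortion function for the nonstationary Gaussian autoregressive process," *IEEE Trans. Inf. Theory*, vol. 26, no. 4, pp. 478–480, 1980.

[11] R. Salem, *Algebraic Numbers and Fourier Analysis*. Heath, 1963.

[12] M. Aigner, "Catalan-like numbers and determinants," *J. Combin. Theory Ser. A*, vol. 87, pp. 33–51, 1999.
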